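# Limited-memory subspace minimization: tight complexity, exact local rates, and the balance between gradients and iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the method that minimizes a smooth, strongly convex function exactly over the directions given by its last $p$ gradients and last $s$ iterates. For all $p$ and $s$, and every condition number $\kappa$ above an absolute constant, its worst-case number of iterations for relative accuracy $\epsilon$ is, as $\epsilon\to0$,
$$\Theta\Big(\big(\kappa/p+\kappa^{2/3}/s^{1/3}+\sqrt\kappa\,\big)\log(1/\epsilon)\Big).$$
In particular, every finite window of gradients alone has worst-case order at least $\kappa^{2/3}$, although keeping all gradients is known to give $\sqrt\kappa$. For objectives that are twice continuously differentiable near the minimizer, we find the exact worst-case asymptotic rate when $p=s$, and when $s<p$ and $\kappa$ is large in terms of $p$ and $s$. For $p=s$, it is the number $r$ at which the matrix $(r^{|i-j|})_{0\le i,j\le p}$ has condition number $\kappa$. This formula joins the Kantorovich rate to the Chebyshev rate, and it also holds for the limited-memory common-directions methods of Lee, Wang, and Lin. For a large budget $m=p+s$ and $\kappa\to\infty$, the split with the best local rate has $s\sim(\pi^2m/2)^{1/3}$ and is asymptotically twice as fast as the even split.

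**Keywords** Smooth optimization · Subspace method · Limited memory · Worst-case complexity · Toeplitz matrix

**Mathematics Subject Classification** 90C25 · 90C06 · 90C60 · 65K05 · 15B05

## 1 Introduction

The problem of interest is
$$\min_{w\in\mathbf R^n} f(w),$$
where $f$ is $\sigma$-strongly convex with a $\rho$-Lipschitz gradient. Let $\kappa:=\rho/\sigma$ and $g_k:=\nabla f(w_k)$. For integers $p,s\ge1$, the *window* of the last $p$ gradients and $s$ iterates is
$$W_k:=\operatorname{span}\{g_j: k-p<j\le k\}+\operatorname{span}\{w_j-w_k: k-s<j\le k\},\tag{1}$$
where negative indices are omitted. We analyze the iteration
$$w_{k+1}=\arg\min\{f(w): w\in w_k+S_k\},\qquad S_k\supseteq W_k,\tag{2}$$
and call it the $(p,s)$-*method* when $S_k=W_k$. It needs neither $\sigma$ nor $\rho$. It is attractive when low-dimensional subproblems are much cheaper than gradients, as in distributed empirical risk minimization.

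This family contains steepest descent ($p=s=1$), the memory gradient method [16] ($p=1$, $s=2$), and the supermemory gradient method [3] ($p=1$, $s>2$). The common-directions method of [23] keeps all gradients and converges at the optimal order $\sqrt\kappa\log(1/\epsilon)$.

Lee, Wang, and Lin [15] developed a limited-memory version of that method. Their optimal rate relies on a momentum vector computed from $\sigma$ and $\rho$. Their implementation instead uses a window, for which they prove a non-accelerated bound. In their Sect. 5.1 they ask how a fixed memory should be divided between gradients and steps, and they adopt an even split by analogy with L-BFGS.

We answer this question for the worst case. Up to absolute constants, the speedup of the $(p,s)$-method over steepest descent is
$$H:=\min\big\{p,\ (\kappa s)^{1/3},\ \sqrt\kappa\big\}.\tag{3}$$
Thus the gain comes from the gradients, and the iterates determine how many gradients can be exploited.

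### 1.1 Related work and our contributions

The closest work is by Kuruzov, Dorofeev, and Gasnikov [14], who measure a window by one length $m$. They prove an asymptotic lower bound of $\Omega((\kappa/m)\log(1/\epsilon))$ when $\kappa$ exceeds a large multiple of $m^2$, even if $w_k-w_0$ and certain cumulative sums are added to the subspace. They also show that a length of order $\sqrt\kappa$ suffices for acceleration. This already implies that the short windows of [15] are not accelerated. For (1), their lower bound gives $\kappa/\max\{p,s\}$. It does not separate the two kinds of memory, and it does not give exact rates.

Exact rates are classical for steepest descent [1, 10]; see [5] for the nonquadratic case. It is also known that conjugate gradient (CG) started with a wrong direction may converge only linearly on a quadratic [4, 21].

Our contributions are the following.

1. We prove the order $(\kappa/H)\log(1/\epsilon)$ for all $p$ and $s$. The upper bound is global and non-asymptotic. The lower bound holds for large $\kappa$ as $\epsilon\to0$, on functions that are quadratic near the minimizer.
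2. We find the exact worst-case local rate for $p=s$ and every $\kappa$, and for $s<p$ and large $\kappa$. We also find its limit for windows of gradients alone as $p\to\infty$.
3. We deduce the asymptotically best split of the memory, and the exact local rate of the two implementations in [15].
4. We show that adding Jacobi-preconditioned gradients to a window can destroy acceleration even on a quadratic.

Several of our tools have earlier sources. Using orthogonality of gradients over a block of iterations goes back to Nemirovski and Yudin [17, 18]. Trajectories generated by a rotation are used in [6, 14, 20]. Entering such a trajectory through orthogonal initial steps, and handling the direction $w_k-w_0$ by the implicit function theorem in a weighted sequence space, both appear in [14]. To our knowledge, the exponent $2/3$, the reduction to Toeplitz extensions, and the realization of the extremal extensions by actual runs are new.

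### 1.2 Notations and assumptions

We assume $0<\sigma<\rho$ and denote the function class above by $\mathcal F_{\sigma,\rho}$. The minimizer is $w^*$, and
$$\delta_k:=f(w_k)-f(w^*),\qquad e_k:=w_k-w^*,\qquad d_k:=w_{k+1}-w_k .$$
The *rate* of a run is $\limsup_k\delta_k^{1/(2k)}$. The spectral condition number of a matrix is written $\operatorname{cond}$. The entry of a symmetric Toeplitz matrix $K$ on its $j$th diagonal is $K_j$.

For $0<r<1$, let
$$M_n(r):=(r^{|i-j|})_{0\le i,j\le n}$$
be the Kac–Murdock–Szegő matrix [9]. The matrix $(1-r^2)M_n(r)^{-1}$ is tridiagonal, with diagonal $(1,1+r^2,\dots,1+r^2,1)$ and off-diagonal entries $-r$. The eigenvalues of $M_n(r)$ are therefore simple. They lie between $\frac{1-r}{1+r}$ and $\frac{1+r}{1-r}$, and the extreme ones tend to these values as $n\to\infty$ [7].

The *Newton variant* of (2) replaces the exact minimization by one Newton step on $w_k+S_k$. This is followed by Armijo backtracking from the unit step with a constant $c_1\in(0,1/2)$. It is Algorithm 2 of [15] without the diagonal shift, and it converges on $\mathcal F_{\sigma,\rho}$ by Theorem 5 of that paper. Results concern exact minimization unless this variant is mentioned.

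### 1.3 Organization

Section 2 gives the iteration complexity, and Sect. 3 the exact local rates. Section 4 applies them to the choice of directions, and Sect. 5 concludes. The proofs are collected in the appendix.

## 2 Iteration complexity

In (2), $g_{k+1}$ is orthogonal to $S_k$. Hence
$$g_k^\top g_j=0\quad(1\le k-j\le p),\qquad g_k^\top d_j=0\quad(1\le k-j\le s).\tag{4}$$
These relations yield a bound that remains valid whatever other directions are searched.

**Theorem 1** *Let $f\in\mathcal F_{\sigma,\rho}$ and $h:=\lfloor H\rfloor$. Every run of (2) satisfies*
$$\delta_{k+h}\le\Big(1-\frac{h^2}{16\kappa}\Big)\delta_k,\qquad\forall k\ge0 .$$
*Consequently, $\delta_k\le\epsilon\delta_0$ after at most $H+32(\kappa/H)\log(1/\epsilon)$ iterations.*

All three terms of (3) are necessary.

**Theorem 2** *Let $p,s\ge1$ and $\kappa\ge640H$, which holds whenever $\kappa\ge640^2$. There are $n\le2\max\{p,s\}+2$, a function $f\in\mathcal F_{\sigma,\rho}$ on $\mathbf R^n$ that is quadratic near $w^*$, and a point $w_0$ from which the $(p,s)$-method satisfies*
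$$\delta_{k+1}=(1-160H/\kappa)^2\,\delta_k>0$$
*for all large $k$. It therefore needs $\Omega((\kappa/H)\log(1/\epsilon))$ iterations as $\epsilon\to0$. The same holds for the Newton variant.*

The statement must be asymptotic in $\epsilon$, because the method coincides with the full-memory one until its window is filled.

Three consequences follow.

- With $p$ bounded, no number of iterates improves the order of steepest descent.
- With $s$ bounded, gradients give a linear speedup until $p\approx\kappa^{1/3}$, and no further improvement in order after that.
- To obtain the full benefit of $p\le\sqrt\kappa$ gradients, $s=\Omega(p^3/\kappa)$ iterates are necessary and sufficient.

## 3 Exact local convergence rates

Let $R_{p,s}(\kappa)$ be the supremum of the rate of the $(p,s)$-method. It is taken over all dimensions, all starting points, and all $f\in\mathcal F_{\sigma,\rho}$ that are twice continuously differentiable near $w^*$.

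For $s\le p$, we compare it with a matrix completion problem. Define
$$\chi_{p,s}(r):=\inf\{\operatorname{cond}(K): K\succ0\text{ symmetric Toeplitz of order }p+1,\ K_j=r^j\text{ for }0\le j\le s\},$$
$$r_{p,s}(\kappa):=\sup\{r\in[0,1):\chi_{p,s}(r)\le\kappa\}.$$

**Theorem 3** *Let $s\le p$. Let $f\in\mathcal F_{\sigma,\rho}$ be twice continuously differentiable near $w^*$, and put $\kappa_*:=\operatorname{cond}(\nabla^2f(w^*))$. Every run of (2), or of its Newton variant, has rate at most $r_{p,s}(\kappa_*)$.*

The relations (4) are only necessary conditions, since a real step must also lie in the window. The bound is nevertheless attained.

**Theorem 4** *Let $s\le p$. There is $\kappa_0(p,s)$, with $\kappa_0(p,p)=1$, such that*
$$R_{p,s}(\kappa)=r_{p,s}(\kappa),\qquad\forall\kappa>\kappa_0(p,s).$$
*This rate is attained in dimension $p+s$ by a function that is quadratic near $w^*$. Moreover:*

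1. *For every $t\ge1$ and $\kappa>1$, $R_{t,t}(\kappa)$ is the unique solution $r\in(0,1)$ of*
$$\operatorname{cond}(M_t(r))=\kappa.\tag{5}$$
2. *For $\kappa>\kappa_0(p,1)$, we have $R_{p,1}(\kappa)=(\kappa-1)/(\kappa+p)$.*
3. *For fixed $s\le p$,*
$$\lim_{\kappa\to\infty}\kappa\big(1-R_{p,s}(\kappa)^2\big)=4(p+1)\cos^2\frac{\pi}{2s+2}.\tag{6}$$

At $t=1$, equation (5) gives the Kantorovich rate $(\kappa-1)/(\kappa+1)$. As $t\to\infty$, its solution decreases to the Chebyshev rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Windows without past iterates have a different limit.

**Theorem 5** *For $\kappa>1$, let $\omega_\kappa\in(0,\pi/2)$ solve $\tan\omega-\omega=\pi/(\kappa-1)$. Then*
$$\lim_{p\to\infty}R_{p,1}(\kappa)=\cos\omega_\kappa,$$
*and $1-\cos^2\omega_\kappa\sim(3\pi/\kappa)^{2/3}$ as $\kappa\to\infty$.*

Thus, for large $\kappa$, truncating the method of [23] to its last $p$ gradients does not recover its worst-case rate, even in the limit $p\to\infty$.

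## 4 Choices of the common directions

### 4.1 Dividing the memory

Define
$$c(p,s):=\limsup_{\kappa\to\infty}\kappa\big(1-R_{p,s}(\kappa)^2\big).$$
A larger value means faster worst-case local convergence on ill-conditioned problems.

**Corollary 1** *As $m\to\infty$, the maximum of $c(p,s)$ subject to $p+s=m$ is $4m-O(m^{1/3})$. Every maximizer satisfies $s\sim(\pi^2m/2)^{1/3}$. The even split gives $2m+O(1)$.*

For the budget $m=10$ used in [15], (6) gives $c(5,5)\approx22.4$. The best choice with $s\le p$ is $c(7,3)\approx27.3$.

### 4.2 The implemented subspaces

The two implementations in [15, (33)–(34)] use
$$S_k=\operatorname{span}\{w_j,\ g_j: k-t<j\le k\},\tag{7}$$
$$S_k=\operatorname{span}\{w_j,\ g_j,\ D(w_j)^{-1}g_j: k-t<j\le k\},\tag{8}$$
where $D(w)$ is the diagonal part of the Hessian. Both contain the window with $p=s=t$. The additional directions do not change the worst-case rate.

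**Theorem 6** *Let $t\ge1$ and $\kappa>1$, and use (7) or (8) from $w_0=0$, with exact minimization or the Newton variant. The worst rate over all $f\in\mathcal F_{\sigma,\rho}$ that are twice continuously differentiable near $w^*$ is the solution of (5). It is attained in dimension $2t+1$.*

On a quadratic with $w_0=0$ and $t\ge2$, the choice (7) reproduces CG. Indeed, its subspace lies in the Krylov space and contains the CG step. The larger subspace (8) can be much slower, from the first iteration on.

**Theorem 7** *Let $t\ge2$ and $N\ge2$, and assume $\theta:=36\min\{t,\sqrt\kappa\}/\kappa<1$. There is a quadratic in $\mathcal F_{\sigma,\rho}$ on $\mathbf R^{2N}$ for which (8), started at $w_0=0$, gives*
$$\delta_k=(1-\theta)^{2k}\delta_0>0,\qquad 0\le k<N .$$

On quadratics, (8) is a truncated multipreconditioned method in the spirit of [2]. A loss of acceleration under adversarially varying preconditioners was shown in [13]. In Theorem 7 the preconditioner is fixed, and it is the actual diagonal of the Hessian.

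## 5 Conclusions

We determined the asymptotic worst-case complexity of subspace minimization over recent gradients and iterates, up to absolute constants, for all window sizes and all large $\kappa$. We also obtained exact local rates for equal windows, and for $s<p$ at large $\kappa$. For $s>p$, and for $s<p$ at moderate $\kappa$, the exact rate remains open. The best split in Corollary 1 is a worst-case statement, and we have not tested it on data.

## A Proofs

### A.1 Proof of Theorem 1

Put $\Delta:=\delta_k-\delta_{k+h}$, and let $j$ range over $k,\dots,k+h-1$. Since $g_j\in S_j$, we have $\|g_j\|^2\le2\rho(\delta_j-\delta_{j+1})$. Since $h\le p$, these gradients are mutually orthogonal. Any sum of distinct ones therefore has norm at most $\sqrt{2\rho\Delta}$.

Let $k_i:=k+is$ for $0\le i\le I:=\lfloor(h-1)/s\rfloor$. By (4), $g_{k_i}$ is orthogonal to $w_{k_i}-w_{k_{i-1}}$. Strong convexity then gives
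$$\|w_{k_i}-w_{k_{i-1}}\|^2\le\frac2\sigma(\delta_{k_{i-1}}-\delta_{k_i}),\qquad\text{so}\qquad\sum_{i=1}^I\|w_{k_i}-w_{k_{i-1}}\|\le\sqrt{\frac{2h\Delta}{s\sigma}} .$$

For $k_i\le j<k_i+s$, convexity and (4) give $\delta_j\le g_j^\top e_j=g_j^\top e_{k_i}$. Summing over $j$ and using $\|e_k\|^2\le2\delta_k/\sigma$, we get
$$
\begin{aligned}
h(\delta_k-\Delta)&\le\Big(\sum_jg_j\Big)^{\!\top}e_k+\sum_{i=1}^I\Big(\sum_{j\ge k_i}g_j\Big)^{\!\top}(w_{k_i}-w_{k_{i-1}})\\
&\le2\sqrt{\kappa\Delta\delta_k}+2\Delta\sqrt{\kappa h/s}.
\end{aligned}
$$

Suppose that $\Delta<h^2\delta_k/(16\kappa)$. As $h^2\le\kappa$, the left side exceeds $\frac{15}{16}h\delta_k$. As $h^3\le\kappa s$, the right side is below $(\frac12+\frac18)h\delta_k$. This is a contradiction. The iteration count follows from $h\ge H/2$. □

### A.2 Spirals and their entries

We use the following standard fact. A positive semidefinite symmetric Toeplitz matrix $G$ of rank $\ell$ can be written as
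$$G_{ij}=(U^iu)^\top U^ju,\qquad u\in\mathbf R^\ell,\quad U\text{ orthogonal},\tag{9}$$
and any $\ell$ consecutive vectors $U^ju$ are linearly independent. To see this, write $G$ as the Gram matrix of vectors $u_i$ spanning $\mathbf R^\ell$. The map $u_i\mapsto u_{i+1}$ preserves inner products, so it extends to an orthogonal $U$, for which $u_0$ is a cyclic vector.

A *spiral* is a sequence $x_k=r^kU^kx_0\ne0$, $k\in\mathbf Z$, together with a matrix $A\succ0$. Here $0<r<1$, $U$ is orthogonal and commutes with $A$, and the vectors $g_k:=Ax_k$ and $d_k:=x_{k+1}-x_k$ satisfy (4). The second part of (4) holds if $g_k^\top x_j=g_k^\top x_k$ for $0\le k-j\le s$.

An *entry* of a spiral is a possibly empty orthonormal family $b_1,\dots,b_\nu$, orthogonal to $g_0$, with the following property. For every $k\ge0$, the space $V_k$ spanned by

- the $g_j$ with $j\ge0$ and $k-p<j\le k$,
- the $d_j$ with $j\ge0$ and $k-s<j<k$, and
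- the $b_i$ with $k+i<\max\{p,s\}$

contains $d_k$ and is orthogonal to $g_{k+1}$.

Let $\lambda:=(\sigma+\rho)/2$, and let $B(x,R)$ denote the closed ball with center $x$ and radius $R$.

**Lemma 1** *There is $C=C(\kappa)$ with the following property. Let $f\in\mathcal F_{\sigma,\rho}$ have minimum $f(0)=0$, and let $\|x\|\le R$, $\|b\|=1$, and $c\ge CR>0$. Then some $\tilde f\in\mathcal F_{\sigma,\rho}$ equals $f$ on $B(0,R)$ and equals $\frac\lambda2\|\cdot-x\|^2$ on $B(x+cb,R)$.*

*Proof* Subtract $\frac\sigma2\|\cdot\|^2$ from the prescribed data and call the result $\phi$. Put $\Lambda:=\rho-\sigma$. By [22, Theorem 4], finitely many values and gradients extend to a convex function with a $\Lambda$-Lipschitz gradient if and only if all ordered pairs of points satisfy
$$\phi(y)-\phi(y')-\nabla\phi(y')^\top(y-y')\ge\|\nabla\phi(y)-\nabla\phi(y')\|^2/(2\Lambda).$$
The same holds for bounded data, by applying the Arzelà–Ascoli theorem to finite subsets that exhaust a countable dense subset.

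Pairs within one ball satisfy the inequality. On the first ball, $\phi=O(R^2)$ and $\nabla\phi=O(R)$. On the second, $\phi=\Lambda c^2/4+O(cR)$ and $\nabla\phi=\Lambda cb/2+O(R)$. For a mixed pair, in either order, the left side is therefore $\Lambda c^2/4+O(cR)$ and the right side is $\Lambda c^2/8+O(cR)$. The inequality holds when $c/R$ is large. □

**Lemma 2** *Suppose a spiral has an entry and $\operatorname{cond}(A)\le\kappa$. Then there are $f\in\mathcal F_{\sigma,\rho}$, quadratic near its minimizer, and a starting point from which the $(p,s)$-method and its Newton variant reach $x_0$ and then follow the spiral. Along the spiral, $\delta_{k+1}=r^2\delta_k$.*

*Proof* Scale $A$ so that $\sigma I\preceq A\preceq\rho I$. Start with $f=\frac12x^\top Ax$ and $R_1>\|x_0\|$. For $i=1,\dots,\nu$, choose $c_i'\ge CR_i$ and set
$$y_i:=y_{i-1}+c_i'b_i,\qquad y_0:=x_0,\qquad R_{i+1}:=2R_i+c_i' .$$
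At stage $i$, modify $f$ by Lemma 1 with $(x,b,c,R)=(y_{i-1},b_i,c_i',R_i)$. Later modifications preserve earlier ones, so $\nabla f(y_i)=\lambda c_i'b_i$.

Start the method at $y_\nu$. At $y_i$, its subspace contains $b_i$ and lies in $\operatorname{span}\{b_i,\dots,b_\nu\}$. This space is orthogonal to $\nabla f(y_{i-1})$, so the next iterate is $y_{i-1}$. At $x_k$, $k\ge0$, its subspace is $V_k$, so the next iterate is $x_{k+1}$.

The Newton steps are the same, because $f$ equals $\frac\lambda2\|\cdot-y_{i-1}\|^2$ near $y_i$ and equals $\frac12x^\top Ax$ near $x_k$. On the spiral, the unit step passes the Armijo test because $c_1<1/2$. At $y_i$, it passes if $\rho R_i^2/2\le(\frac12-c_1)\lambda(c_i')^2$, which holds after enlarging $C$. □

**Lemma 3** *Let $s\le p$. A spiral in $\mathbf R^n$ has an entry if $n=p+1$. It also has one if $n=p+s$ and $g_{s-p},\dots,g_{s-1},d_0,\dots,d_{s-2}$ are linearly independent.*

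*Proof* In both cases, the window formed from the two-sided spiral at time $k$ is the hyperplane $g_{k+1}^\perp$, which contains $d_k$.

Let $Z$ be the orthogonal complement of $\operatorname{span}\{g_{s-p},\dots,g_s\}$. Take $b_i:=g_{-i}/\|g_{-i}\|$ for $1\le i\le p-s$. If $Z\ne\{0\}$, the projections of $d_0,\dots,d_{s-2}$ onto $Z$ form a basis of $Z$. Apply the Gram–Schmidt process to them in this order, and name the results $b_{p-1},b_{p-2},\dots,b_{p-s+1}$.

By (4), $d_j\in Z\oplus\operatorname{span}\{g_{s-p},\dots,g_j\}$ for $0\le j<s$. So whenever a vector $b_i\in Z$ leaves $V_k$, the step that has just entered replaces it. Hence
$$V_k=Z\oplus\operatorname{span}\{g_{s-p},\dots,g_k\}=\operatorname{span}\{g_{k+1},\dots,g_s\}^\perp,\qquad0\le k<s .\tag{10}$$
This space contains $d_k$. For $k\ge s-1$, $V_k$ is the window of the two-sided spiral. □

**Circulant spirals.** Let $s\le p$, and let $K\succ0$ be a symmetric circulant matrix of order $p+1$ with $K_j=r^j$ for $0\le j\le s$. Take $A=K^{-1}$, let $U$ be the cyclic shift, and let $g_0$ be a coordinate vector. Any $p+1$ consecutive gradients are orthogonal, and
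$$g_k^\top x_j=r^{k+j}K_{k-j}=r^{2k}\qquad(0\le k-j\le s).$$
This is a spiral, and it has an entry by Lemma 3.

### A.3 Proof of Theorem 2

Let $0<\theta\le1/4$, $r:=1-\theta$, and $Q:=\min\{p,\sqrt{s/\theta},1/\theta\}$. We construct a spiral with an entry such that
$$\operatorname{cond}(A)\le160Q/\theta .\tag{11}$$
For $\theta=160H/\kappa$ we have $Q\le H$, whichever term attains the minimum in (3). Then (11) gives $\operatorname{cond}(A)\le\kappa$, and Lemma 2 proves the theorem.

**I. The case $s>2p$.** Apply (9) to $M_s(r)$ to get $u_k=U^ku\in\mathbf R^{s+1}$. Put $\xi_k:=(I-rU)u_k$. Direct calculation gives $\|\xi_k\|^2=1-r^2$ and $\xi_i^\top\xi_j=0$ for $1\le|i-j|<s$. Define
$$A:=I+\frac1{1-r^2}(I-rU)^\top\Big(\sum_{j=1}^pr^j(2I-U^j-U^{-j})\Big)(I-rU),\qquad x_k:=r^kA^{-1/2}u_k .\tag{12}$$
For $1\le l\le p$, we get $u_0^\top Au_l=r^l-r^l=0$, because $l+j\le2p<s$. Also $g_k^\top x_j=r^{2k}$ for $0\le k-j\le s$. Thus we have a spiral.

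Here $Q=\min\{p,1/\theta\}$, and
$$I\preceq A\preceq\Big(1+4Q\frac{1+r}{1-r}\Big)I\preceq\frac{9Q}\theta I ,$$
which proves (11).

Any $s$ consecutive steps $d_j=-r^jA^{-1/2}\xi_j$ are independent. Let $\nu:=s-p$, and obtain $b_1,\dots,b_\nu$ from $d_{-1},\dots,d_{-\nu}$ by the Gram–Schmidt process. These vectors are orthogonal to $g_0$. The space $V_k$ lies in the window of the two-sided spiral, so it is orthogonal to $g_{k+1}$.

With $j_0:=\max\{-\nu,k-s+1\}$, the space $V_k$ contains $\operatorname{span}\{g_k,d_{j_0},\dots,d_{k-1}\}$, which has dimension $k-j_0+1$. This span and $d_k$ are orthogonal to $g_{k+1},\dots,g_{j_0+s}$, which are $j_0+s-k\le p$ mutually orthogonal vectors. The dimensions add up to $s+1$, so $d_k\in V_k$.

**II. The case $p\ge2s$ and $s\theta\le1/4$, and the case $p=s=1$.** For $p=s=1$, the circulant matrix $M_1(r)$ gives (11).

Otherwise, let $n:=p+1$ and $\omega_0:=\sqrt{\theta/(8s)}$. Let $\Omega$ be the set of integer multiples of $2\pi/n$ in $[-\omega_0,\omega_0]$, and set
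$$\gamma_j:=\frac1{|\Omega|}\sum_{\omega\in\Omega}\cos j\omega .$$
The circulant matrix with entries $\gamma_{i-j}$ is positive semidefinite, with norm $n/|\Omega|\le\min\{n,2\pi/\omega_0\}$. Since $s\omega_0<\pi/2$, the sequence $\gamma_0,\dots,\gamma_s$ is concave. Furthermore,
$$\gamma_s\ge1-s\theta/16,\qquad\gamma_{s-1}-\gamma_s\le s\omega_0^2=\theta/8 .$$

Put $\alpha:=(r^s-\theta/4)/\gamma_s\in(0,2)$. Define $\beta_j:=r^{|j|}-\alpha\gamma_j$ for $|j|\le s$, and $\beta_j:=0$ otherwise. Then
$$\beta_s=\theta/4,\qquad\beta_{s-1}-\beta_s\ge\theta r^{s-1}-\theta/4\ge\theta/2 .$$
The second differences $\mu_l:=\beta_{l-1}-2\beta_l+\beta_{l+1}$ are thus nonnegative for $l\ge1$, and $\mu_s,\mu_{s+1}\ge\theta/4$.

As in Pólya's criterion, write $\beta_j=\sum_{l=1}^{s+1}\mu_l\max\{l-|j|,0\}$. This shows that $0\le\beta_j\le\beta_0=1-\alpha$, and that
$$\frac\theta8\le\sum_{l=1}^{s+1}\mu_l\frac{\sin^2(l\omega/2)}{\sin^2(\omega/2)}=\sum_j\beta_je^{\mathrm ij\omega}\le3s .$$
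The first inequality uses $|\sin(\omega/2)|\le|\sin(s\omega/2)|+|\sin((s+1)\omega/2)|$.

Let $K$ be the circulant matrix generated by $\alpha\gamma_j$ plus the $n$-periodization of $\beta_j$. Since $n\ge2s+1$, we have $K_j=r^j$ for $0\le j\le s$. In the present case $Q=\min\{p,\sqrt{s/\theta}\}$ and $s\le Q/2$. The eigenvalues of $K$ therefore lie between $\theta/8$ and
$$\min\{n,2\pi/\omega_0\}+3s\le20Q .$$
The circulant spiral of $K$ satisfies (11).

**III. The remaining cases.** Now $2\le s\le2p$, and either $p<2s$ or $s\theta>1/4$. Hence $\min\{p,1/\theta\}\le2Q$. Let $n:=\max\{p,s\}+1\le3p$ and $\varphi:=\arccos(r^n)$. On $\mathbf C^n$, regarded as $\mathbf R^{2n}$, define
$$U:=\operatorname{diag}\big(e^{\mathrm i(\varphi+2\pi l)/n}\big)_{0\le l<n},\qquad A:=(I-rU)^*(I-rU),\qquad g_0:=\mathbf 1/\sqrt n .\tag{13}$$
Any $n$ consecutive gradients are orthogonal.

Expanding $|1-re^{\mathrm i\omega}|^{-2}$ in its Fourier series gives, for $0\le j\le n$,
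$$(1-r^2)\,g_0^\top A^{-1}U^jg_0=\sum_{l\in\mathbf Z}r^{|ln-j|}\cos l\varphi=r^j+(r^j+r^{-j})\sum_{l\ge1}r^{ln}\cos l\varphi .$$
The last sum equals $(r^n\cos\varphi-r^{2n})/(1-2r^n\cos\varphi+r^{2n})$, which is zero. So $g_k^\top x_j=g_k^\top x_k$ for $0\le k-j\le n$, and we have a spiral.

The identity $g_k=Ax_k$ can be rewritten as $d_k=r^2d_{k-1}-g_k$. Since $s\ge2$, the single vector $b_1:=d_{-1}/\|d_{-1}\|$ is an entry.

The eigenvalues of $A$ lie between $\theta^2+4r\sin^2(\varphi/(2n))$ and $4$. If $n\theta\le1$, then $\varphi^2\ge2(1-r^n)\ge n\theta$, so the lower bound is at least $3\theta/(\pi^2n)$. In all cases it is at least $\theta^2$. Hence
$$\operatorname{cond}(A)\le\min\{14n,4/\theta\}/\theta\le84Q/\theta .\qquad\square$$

### A.4 Proof of Theorem 3

Let $A:=\nabla^2f(w^*)$, and let $r_0$ be the rate. We may assume $r_0>0$.

The projection of $g_{k+1}$ onto $S_k$ is $o(\|g_k\|)$. For exact steps it vanishes. For the Newton variant, the unit step is eventually accepted because $c_1<1/2$, and then
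$$g_{k+1}=g_k+\nabla^2f(w_k)d_k+o(\|g_k\|),$$
where the sum of the first two terms is orthogonal to $S_k$.

We also have $g_l=Ae_l+o(\|e_l\|)$ and $2\delta_l=(1+o(1))e_l^\top Ae_l$. Since $\delta_l$ is nonincreasing, it follows that
$$
\begin{aligned}
e_l^\top A^2e_{l+j}&=o(\delta_l)&&(1\le j\le p),\\
e_l^\top Ae_{l+j}&=2\delta_{l+j}+o(\delta_l)&&(0\le j\le s).
\end{aligned}\tag{14}
$$

For $r>r_0$, set
$$T_k:=\sum_{l\ge k}r^{-2l}\delta_l<\infty,\qquad\tau_k:=r^{-2k}\delta_k/T_k .$$
Then $T_{k+1}=(1-\tau_k)T_k$. If $\tau_k\ge\tau$ for all large $k$, then $r^{-2k}\delta_k\le T_k=O((1-\tau)^k)$, so $r_0^2\le r^2(1-\tau)$. Hence $\liminf_k\tau_k\le1-r_0^2/r^2$. We can thus choose a sequence of pairs $(r,k)$ along which $r\downarrow r_0$, $k\to\infty$, and $\tau_k\to0$.

For each pair, form the matrices with entries
$$\frac1{2T_k}\sum_{l\ge k}r^{-2l-i-j}\,e_{l+i}^\top A^\ell e_{l+j},\qquad0\le i,j\le p,$$
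for $\ell=1$ and $\ell=2$. They are bounded, so along a subsequence they converge to positive semidefinite matrices $K$ and $\Gamma$, respectively.

Increasing both $i$ and $j$ by one removes a single term, of size $O(\tau_k)$. So $K$ and $\Gamma$ are Toeplitz. By (14), $\Gamma$ is a multiple of the identity and $K_j=r_0^j$ for $0\le j\le s$.

Finally, $\lambda_{\min}(A)A\preceq A^2\preceq\lambda_{\max}(A)A$ implies
$$\lambda_{\min}(A)K\preceq\Gamma\preceq\lambda_{\max}(A)K .$$
Therefore $K\succ0$, $r_0<1$, and $\operatorname{cond}(K)\le\kappa_*$. □

### A.5 Proof of Theorem 4

**I. A singular extension.** Let $a:=\lambda_{\min}(M_s(r))$, with unit eigenvector $y=(y_0,\dots,y_s)$. Apply (9) to $M_s(r)-aI$, which has rank $s$, and set
$$\bar K_{ij}:=a\,\mathbb 1_{i=j}+(U^iu)^\top U^ju,\qquad0\le i,j\le p .$$
This is the Carathéodory–Pisarenko extension [7, 19]. It is admissible in the definition of $\chi_{p,s}(r)$, and $\bar K-aI$ has rank $s$.

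Let $y^{(0)},\dots,y^{(p-s)}\in\mathbf R^{p+1}$ be the shifts of $y$, padded with zeros. They lie in the kernel of $\bar K-aI$. Write $b:=\lambda_{\max}(\bar K)$.

The matrix $(1-r^2)M_s(r)^{-1}$ extends continuously to $r\in[1/2,1]$, and it is irreducible and tridiagonal there. So $|y_0y_s|$ is bounded away from zero on this interval. The recurrence given by $y$ then shows that $\bar K$ is continuous in $r$.

At $r=1$, the tridiagonal matrix is the Laplacian of a path on $s+1$ vertices, whose largest eigenvalue is $4\cos^2(\pi/(2s+2))$. Also $\|u\|\to1$ and $\|Uu-u\|\to0$ as $r\to1$, so $\bar K$ tends to the all-ones matrix. Therefore
$$a\sim\frac{1-r^2}{4\cos^2(\pi/(2s+2))},\qquad b\to p+1\qquad(r\to1),\tag{15}$$
and $b$ is a simple eigenvalue for $r$ near $1$.

**II. Optimality of the extension.** We claim that $\chi_{p,s}(r)=b/a$ for $r$ near $1$. Let $K$ be admissible and put $a':=\lambda_{\min}(K)\le a$. The matrix $K-a'I$ is positive semidefinite, and its quadratic form equals $a-a'$ at each $y^{(j)}$. By the Cauchy–Schwarz inequality, $E:=K-\bar K$ satisfies
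$$|y^{(0)\top}Ey^{(j)}|\le2(a-a'),\qquad1\le j\le p-s .$$

The expression inside the absolute value is $y_0y_sE_{s+j}$ plus a bounded combination of the $E_l$ with $l<s+j$. Since $E_l=0$ for $l\le s$, induction gives $\|E\|\le C'(a-a')$, where $C'$ depends only on $p$ and $s$.

For $r$ near $1$, we have $b/a\ge C'$ by (15). Then
$$\lambda_{\max}(K)\ge b-\frac ba(a-a')=\frac baa',$$
which proves the claim.

Consequently, for large $\kappa$, the number $r=r_{p,s}(\kappa)$ satisfies $b/a=\kappa$, with $b$ simple.

For $p=s$, this holds for every $\kappa>1$, because $M_p(r)$ is the only admissible matrix. Its condition number increases strictly from $1$ to $\infty$. This follows from the Perron–Frobenius theorem applied to $M_p(r)$ and to $M_p(r)^{-1}$, which is similar by a diagonal sign matrix to its entrywise absolute value.

**III. Realization.** Apply (9) to
$$\frac{\bar K-aI}{b-a}\qquad\text{and}\qquad\frac{bI-\bar K}{b-a},$$
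which have ranks $s$ and $p$. This gives pairs $(U',u')$ and $(U'',u'')$. On $\mathbf R^s\oplus\mathbf R^p$, define
$$U:=U'\oplus U'',\qquad g_0:=u'\oplus u'',\qquad A^{-1}:=bI\oplus aI .$$
For $0\le i,j\le p$, we obtain
$$g_i^\top g_j=r^{i+j}\mathbb 1_{i=j},\qquad g_i^\top x_j=r^{i+j}\bar K_{ij}.$$
So this is a spiral with $\operatorname{cond}(A)=\kappa$.

Suppose that $\sum_{j=s-p}^{s-1}(\alpha_jg_j+\beta_jx_j)=0$, where $\beta_j=0$ for $j<0$. Independence in the second block gives $\alpha_j=-a\beta_j$ for every $j$. The first block then reads
$$(b-a)\sum_{j=0}^{s-1}\beta_jr^j(U')^ju'=0,$$
so all coefficients vanish. Lemmas 3 and 2 give $R_{p,s}(\kappa)\ge r_{p,s}(\kappa)$, and Theorem 3 gives the reverse inequality.

Part 1 has been shown in Step II. For $s=1$, we have $\bar K=(1-r)I+r\mathbf 1\mathbf 1^\top$, so $b/a=(1+pr)/(1-r)$, which gives part 2. Part 3 follows from (15). □

### A.6 Proof of Theorem 5

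Let $r:=\limsup_pR_{p,1}(\kappa)$. By the proof of Theorem 3 and a diagonal subsequence, there is an infinite Toeplitz matrix $K$ with $K_0=1$, $K_1=r$, and $aI\preceq K\preceq\kappa aI$ for some $a>0$. Its symbol $v$ is even and satisfies
$$a\le v\le\kappa a,\qquad\int_0^\pi(\cos\psi-r)v(\psi)\,d\psi=0 .$$
Write $r=\cos\omega$. The integral is largest when $v=\kappa a$ on $[0,\omega]$ and $v=a$ elsewhere. Hence
$$(\kappa-1)(\sin\omega-\omega\cos\omega)\ge\pi\cos\omega,$$
which means that $\omega\ge\omega_\kappa$.

Conversely, take the circulant matrix of order $p+1$ whose eigenvalue is $\kappa$ at the frequencies in $[-\omega_\kappa,\omega_\kappa]$ and $1$ at the others. Normalize it so that $K_0=1$. By convergence of Riemann sums,
$$K_1\to\frac{(\kappa-1)\sin\omega_\kappa}{\pi+(\kappa-1)\omega_\kappa}=\cos\omega_\kappa .$$
Its circulant spiral and Lemma 2 show that $\liminf_pR_{p,1}(\kappa)\ge\cos\omega_\kappa$.

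The last assertion follows from $\tan\omega-\omega\sim\omega^3/3$. □

### A.7 Proof of Corollary 1

For $s\le p$, (6) gives
$$c(p,s)=4m-4\Big(s-1+(m-s+1)\sin^2\frac\pi{2s+2}\Big).$$
The term in parentheses is $O(m^{1/3})$ exactly when $s=\Theta(m^{1/3})$. In that range it equals $(1+o(1))(s+\pi^2m/(4s^2))$, which is minimized at $s\sim(\pi^2m/2)^{1/3}$. The value for the even split also follows from (6).

It remains to exclude $s>p$. We let $r\to1$ in the spirals (12) and (13), whose constructions are valid for every $r\in(0,1)$.

If $s>2p$, use (12). Then $\limsup_{r\to1}(1-r^2)\operatorname{cond}(A)$ is at most
$$\max_\omega4\sin^2\frac\omega2\,\Big(2p+1-\frac{\sin((p+\frac12)\omega)}{\sin(\omega/2)}\Big)\le8p+8 .$$
If $p<s\le2p$, use (13). Then $\lambda_{\min}(A)\sim(1-r^2)/(s+1)$, so the same limit is at most $4s+4$.

By Lemma 2, $c(p,s)\le8m/3+8$ in both cases. For large $m$, this is less than $4m-O(m^{1/3})$. □

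### A.8 Proof of Theorem 6

The upper bound is Theorem 3. For the lower bound, take the spiral of Sect. A.5 with $p=s=t$, scaled so that $A$ has eigenvalues $\sigma$ and $\rho$. Add a new coordinate with unit vector $v$, and extend $A$ and $U$ by $Av=\sigma v$ and $Uv=v$.

We place the origin used in (7) at $z:=v/\eta$, for a small $\eta>0$, and translate it back to zero at the end. Thus (7) is the window together with the direction $z-w_k$.

**I. A perturbed spiral.** Let $\Theta:=(rU)^{-1}$. Given points $Y=(y_0,\dots,y_{t-1})$, let $y_t$ minimize $\frac12x^\top Ax$ over
$$y_{t-1}+\operatorname{span}\{Ay_j,\ y_j-y_{t-1},\ v-\eta y_{t-1}:0\le j<t\}.$$
Define $\Psi(Y,\eta):=(\Theta y_1,\dots,\Theta y_t)$.

At $Y^*:=(x_0,\dots,x_{t-1})$ and $\eta=0$, the $2t$ nonzero spanning vectors are independent. So $\Psi$ is smooth nearby, and $\Psi(Y^*,0)=Y^*$. The map $\Theta$ is a multiple of an orthogonal matrix commuting with $A$, and $\Theta z=v/(r\eta)$. Hence solutions of
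$$Y_{k+1}=\Psi(Y_k,r^k\eta)\tag{16}$$
correspond to runs on the quadratic through $Y_k=\Theta^k(w_k,\dots,w_{k+t-1})$.

Let $J$ be the derivative of $\Psi$ with respect to $Y$ at $(Y^*,0)$. Choose $\mu\in(r,1)$ different from the modulus of every eigenvalue of $J$. Consider the Banach space of sequences with $\sup_{k\ge0}\mu^{-k}\|\zeta_k\|<\infty$.

On this space, the operator $\zeta\mapsto(\zeta_{k+1}-J\zeta_k)_k$ has a bounded right inverse. It is obtained by summing forward on the spectral subspace of $J$ with moduli below $\mu$, and backward on the complementary one. By the implicit function theorem, for every small $\eta$, (16) has a solution with
$$\sup_k\mu^{-k}\|Y_k-Y^*\|=O(\eta).$$

Discard the first $t$ iterates of this run and apply $\Theta^t$, which replaces $\eta$ by $r^t\eta$. We obtain runs $(w_k)_{k\ge0}$ of rate $r$ in which every point results from an exact step. They are uniformly bounded, and $w_k\to x_k$ as $\eta\to0$.

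Write $\hat g_k:=Aw_k$. For $0\le j\le k\le t$, the vector $\hat g_k$ is orthogonal to $w_j-z$, and it is orthogonal to $\hat g_j$ if $j<k$.

**II. Entering from the origin.** Let $Z_\eta:=\operatorname{span}\{\hat g_0,\dots,\hat g_t\}^\perp$. It contains $z-w_0$ and tends to $Z\oplus\mathbf Rv$, where $Z$ and its basis $b_1,\dots,b_{t-1}$ come from Lemma 3.

Fix $R_1$ larger than all $\|w_k\|$, and fix $c_1',\dots,c_{t-1}'$ as in Lemma 2. Set
$$c_t':=\Big(\|z-w_0\|^2-\sum_{i<t}(c_i')^2\Big)^{1/2}.$$
As $\eta\to0$, we have $c_t'\to\infty$, and the direction of $z-w_0$ tends to $v$.

Choose an orthonormal basis $\hat b_1,\dots,\hat b_t$ of $Z_\eta$ that tends to $b_1,\dots,b_{t-1},v$. The vector $\sum_ic_i'\hat b_i$ has the same norm and the same limiting direction as $z-w_0$. After a rotation of the basis that tends to the identity, the two vectors are equal.

For small $\eta$, the construction in Lemma 2 now gives $f\in\mathcal F_{\sigma,\rho}$ and initial points $y_i=w_0+\sum_{l\le i}c_l'\hat b_l$, with $y_t=z$. At $y_i$, the extra direction $z-y_i$ lies in $\operatorname{span}\{\hat b_i,\dots,\hat b_t\}$. So the run from $z$ reaches $w_0$ as before.

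At $w_k$, $0\le k<t$, the subspace is spanned by
$$\hat g_0,\dots,\hat g_k,\qquad w_0-z,\dots,w_k-z,\qquad\hat b_1,\dots,\hat b_{t-1-k}.$$
It is orthogonal to $\hat g_{k+1},\dots,\hat g_t$. By (10) and continuity, it has dimension $t+k+1$. It is therefore the full orthogonal complement of those gradients, and it contains $w_{k+1}-w_k$. From $k=t-1$ on, the subspace is the one used in Step I. This proves the result for (7), and the Newton variant is handled as in Lemma 2.

Finally, the run with (7) is equivariant under rotations about its origin. Rotate so that $A$ has a constant diagonal, which is possible for every symmetric matrix [8]. The Hessian at each iterate is $A$ or $\lambda I$, so $D(w_j)$ is a multiple of the identity. Then (8) and (7) coincide along the run. □

### A.9 Proof of Theorem 7

We may take $\sigma=1$. Let $r:=1-\theta$ and $K:=M_{N-1}(r)$, and let $J$ be the nilpotent shift matrix of order $N$. Define
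$$\Gamma:=K+\sum_{j=1}^tr^j\big(2I-J^j-(J^\top)^j\big).$$
Its entries vanish for $1\le|i-j|\le t$. Since $K\succeq(\theta/2)I$,
$$K\preceq\Gamma\preceq\frac{9\min\{t,1/\theta\}}\theta K\preceq\frac\kappa4K .$$

Choose a basis $u_0,\dots,u_{N-1}$ of $\mathbf R^N$ with Gram matrix $K$, and define $A$ by $u_i^\top Au_j=\Gamma_{ij}$. Then $I\preceq A\preceq(\kappa/4)I$. Put
$$x_k:=r^kA^{-1/2}u_k,\qquad g_k:=Ax_k,\qquad B:=\Big(\sum_kg_kg_k^\top\Big)^{-1}.$$
These satisfy
$$g_i^\top x_j=r^{2\max\{i,j\}},\qquad g_i^\top Bg_j=\mathbb 1_{i=j},\qquad g_i^\top g_j=0\quad(1\le|i-j|\le t).$$

Taking inner products with the basis $g_0,\dots,g_{N-1}$ shows that
$$d_k=r^2d_{k-1}-(1-r^2)r^{2k}Bg_k,\qquad0\le k\le N-2,$$
with $d_{-1}:=0$. Thus $\operatorname{span}\{x_j-x_0,\ g_j,\ Bg_j:k-t<j\le k\}$ contains $d_k$ and is orthogonal to $g_{k+1}$. Exact minimization of $\frac12x^\top Ax$ over these subspaces therefore generates the points $x_k$, with values $r^{2k}/2$.

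It remains to realize $B$ through the diagonal of a Hessian. Choose coordinates in which $B$ is diagonal, and set
$$D^{-1}:=\frac2\kappa\Big(I+\frac B{\|B\|}\Big),\qquad A':=2D-\operatorname{diag}(A).$$
Then $(\kappa/4)I\preceq A'\preceq\kappa I$, and $\operatorname{span}\{g,D^{-1}g\}=\operatorname{span}\{g,Bg\}$ for every $g$. The matrix
$$\hat A:=\frac12\begin{pmatrix}A+A'&A-A'\\A-A'&A+A'\end{pmatrix}$$
is orthogonally similar to $A\oplus A'$, and its diagonal is $D\oplus D$. On vectors of the form $(x,x)$, the matrices $\hat A$ and $D\oplus D$ act as $A$ and $D$.

Take $f(w):=\frac12(w-w^*)^\top\hat A(w-w^*)$ with $w^*:=-(x_0,x_0)/\sqrt2$. The run of (8) from $w_0=0$ is then $w_k=w^*+(x_k,x_k)/\sqrt2$. □
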